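# Degrees of freedom in the Bartlett decomposition for non-decomposable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pivots in the Cholesky decomposition of a Wishart matrix are scaled chi-square variables. So are those of a $G$-Wishart matrix when $G$ is decomposable and suitably ordered. Little is known about their laws on other graphs, although the generalized $G$-Wishart prior of Khare, Rajaratnam and Saha gives each pivot its own shape parameter $\delta_j$. We ask how many degrees of freedom a pivot has on an arbitrary ordered graph. Let $\nu_j$ be the number of later neighbours of vertex $j$, and let $\kappa_j$ be the largest number of paths from $j$ to later vertices that meet only at $j$. For a diagonal scale matrix, we prove that the standardized $j$-th pivot lies stochastically between chi-square variables with $\delta_j+\nu_j+2$ and $\delta_j+\kappa_j+2$ degrees of freedom. The first number is exact in the upper tail and the second in the lower tail. For every scale matrix we find the exact order of the lower tail, including a logarithmic factor determined by nested minimum separators. This gives the tail index of every conditional variance and regression coefficient under a $G$-Wishart law. It also gives the sharp lower limit for each shape parameter. Finally, we determine all admissible shape vectors for cycles and for grids with at most three columns.

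## 1 Introduction

Much of what can be computed for Wishart matrices rests on the decomposition of Bartlett (1933), which expresses the Cholesky factor through independent chi-square and normal variables. In a Bayesian analysis, the degrees of freedom of these variables say how informative the prior is about each conditional variance, and which moments exist. For Gaussian graphical models this description is available when the graph is decomposable.

To be specific, let $\mathbf Y\sim N_p(\mathbf 0,\Omega^{-1})$, where $\Omega$ lies in the cone $\mathbb P_G$ of positive definite matrices with zeros at the non-edges of a graph $G$ on $\{1,\dots,p\}$. Write $\Omega=LDL^T$, with $L$ unit lower triangular and $D=\operatorname{diag}(D_1,\dots,D_p)$. We call $D_j$ the $j$-th *pivot*. The regression of $Y_j$ on $Y_{j+1},\dots,Y_p$ has residual variance $1/D_j$ and coefficients $-L_{wj}$. Khare, Rajaratnam and Saha (2015) introduced the *generalized $G$-Wishart distribution*, whose unnormalized density on $\mathbb P_G$ is
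$$
\pi^*_{U,\boldsymbol\delta}(\Omega)=\prod_{j=1}^pD_j^{\delta_j/2}\,\exp\{-\tfrac12\operatorname{tr}(U\Omega)\},\tag{1.1}
$$
with $U$ positive definite. Equal shape parameters $\delta_j=\delta$ give the $G$-Wishart distribution. (Many authors call $\delta+2$ its shape parameter.)

Let $\nu_j$ count the neighbours of $j$ with larger labels. For a perfect elimination ordering of a decomposable graph, $D_j$ is a multiple of a $\chi^2_{\delta_j+\nu_j+2}$ variable; see Roverato (2000) and Khare et al. (2015, Theorem 5). For general graphs, Roverato (2002) and Atay-Kayis and Massam (2005) gave the joint density of the free Cholesky entries. It has an additional factor, due to fill-in, which ties the entries together. Later work has concentrated on the integral of this density. Uhler et al. (2018) found exact expressions for it, and Letac et al. (2017) approximated ratios of such integrals using the paths between two vertices. As for the range of the shape parameters, Letac and Massam (2007) studied it for their own families on decomposable graphs. For (1.1), Khare et al. (2015, Theorem 1) proved integrability when all $\delta_j>0$, and their argument works when all $\delta_j>-2-\nu_j$.

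These results do not say what fill-in does to the law of a pivot. We therefore ask: *how many degrees of freedom does $D_j$ have on an arbitrary ordered graph?* One might count the free entries in column $j$ of $L$, or all its nonzero entries below the diagonal. The first count turns out to govern large values of $D_j$. Small values, which produce the heavy tails of variances and regression coefficients, are governed by a third count: the number $\kappa_j$ of disjoint paths from $j$ to later vertices.

For diagonal $U$ we bound the pivots on both sides by chi-square variables, with no unspecified constants (Theorem 1). For arbitrary $U$, and hence for every posterior, we show that the density of $D_j$ near zero has exact order
$$
d^{(\delta_j+\kappa_j)/2}\{\log(1/d)\}^{\lambda_j},
$$
where $\lambda_j$ is also read off the graph (Theorem 2). It follows that $\delta_j$ can be lowered to $-2-\kappa_j$ and no further. We know of no earlier result of either kind for columns with fill-in. The exponents need not add up when several pivots are small together. We determine the resulting joint constraints on $\boldsymbol\delta$ for the cycles and grids that are the main examples of Generalized Bartlett graphs in Khare et al. (2015), but not for all graphs.

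Several ideas come from elsewhere. Theorem 1 uses symmetric log-concave functions in the manner of Anderson (1955) and Prékopa (1973). The change of variables in Theorem 2 is a signed version of one that Sabot et al. (2017) used for reinforced random walks. Minimum cuts occur as tail exponents in the work of Tournier (2009) on Dirichlet environments. Disjoint paths give the generic ranks of submatrices of $\Omega^{-1}$ in Sullivant et al. (2010).

Section 2 collects notation and elementary facts. Sections 3 and 4 give the two main theorems, and Section 5 turns to the shape parameters. Section 6 treats cycles and grids, and Section 7 gives two applications. The longer proofs are in the Supplemental Document that follows the references.

## 2 Preliminaries

### 2.1 Graph theoretic notions

Vertices are identified with their labels, and $[j]=\{1,\dots,j\}$. We write $i\sim k$ for adjacency, and $\partial S$ for the set of vertices outside $S$ that have a neighbour in $S$.

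Let $V_j$ be the component of $j$ in the subgraph induced on $[j]$. Put $B_j=\partial V_j$ and $\tilde\nu_j=|B_j|$. All vertices of $B_j$ come after $j$. A position $(w,j)$ with $w\in B_j$ is *free* if $w\sim j$, and is a *fill-in* position otherwise. This is the usual notion of fill-in, and there is none exactly when the ordering is a perfect elimination ordering (Rose et al., 1976).

**Definition 1.** Let $\kappa_j=\min\{|\partial S|:j\in S\subseteq[j]\}$. A connected set attaining this minimum is *tight* for $j$. Let $\lambda_j$ be the largest $\lambda$ for which there is a chain $S_0\subsetneq\dots\subsetneq S_\lambda$ of tight sets.

Tight sets exist, because replacing $S$ by its component containing $j$ cannot enlarge $\partial S$. They are subsets of $V_j$. By the fan version of Menger's theorem (Diestel, 2017, Section 3.3), $\kappa_j$ is the largest number of paths from $j$ to $\{j+1,\dots,p\}$ that pairwise share only $j$. It can therefore be found by one maximum flow computation.

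**Lemma 1.** *We have $\nu_j\le\kappa_j\le\min(\tilde\nu_j,\deg j)$. Moreover, $\kappa_j=\nu_j$ if and only if column $j$ has no fill-in.*

*Proof.* Each $\partial S$ contains the later neighbours of $j$. The choices $S=V_j$ and $S=\{j\}$ give the upper bound. If $(w,j)$ is a fill-in position, there is a path from $j$ to $w$ through $V_j$. Together with the edges to the later neighbours, it gives $\nu_j+1$ paths that share only $j$. ∎

### 2.2 Matrix theoretic facts

The pivots satisfy
$$
D_j=\frac{|\Omega_{[j][j]}|}{|\Omega_{[j-1][j-1]}|}=\min\{x^T\Omega x:x_j=1,\ x_i=0\text{ for }i>j\},\tag{2.1}
$$
so they are concave functions of $\Omega$. Empty determinants equal one. The entries $\psi_{wl}$ of $\Psi=LD^{1/2}$ satisfy $\psi_{ll}^2=D_l$ and
$$
\psi_{wl}=\frac1{\psi_{ll}}\Big(\Omega_{wl}-\sum_{k<l}\psi_{wk}\psi_{lk}\Big)\quad(w>l),\qquad \operatorname{tr}\Omega=\sum_{w\ge l}\psi_{wl}^2.\tag{2.2}
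$$
The free off-diagonal entries of $\Omega$ and the positive pivots can be prescribed arbitrarily. Replacing any of the coordinates $\Omega_{kk}$ by $D_k$ is a triangular change of variables with Jacobian one.

**Lemma 2.** *Let $A=V_j\setminus\{j\}$. Define $z\in\mathbb R^p$ by $z_j=1$, $z_A=-\Omega_{AA}^{-1}\Omega_{Aj}$, and $z_i=0$ elsewhere. Then $\Omega z=D_jLe_j$ and $|\Omega_{AA}|=\prod_{k\in A}D_k$. In particular, $L_{wj}=0$ if $w>j$ and $w\notin B_j$.*

*Proof.* No edge joins $V_j$ to $[j]\setminus V_j$. Hence the pivots indexed by $A$ are those of $\Omega_{AA}$, and $(\Omega z)_i=0$ for all $i<j$. Only one vector supported on $[j]$ with $j$-th entry one has the latter property, and $L^{-T}e_j$ is such a vector. Thus $L^Tz=e_j$. ∎

### 2.3 The generalized $G$-Wishart distribution

Let $Z(U,\boldsymbol\delta)$ be the integral of (1.1), and let $\Delta=\{\boldsymbol\delta\in\mathbb R^p:Z(U,\boldsymbol\delta)<\infty\}$ be the set of *admissible* shape vectors. In terms of the diagonal and free entries of $\Psi$, the Jacobian of Roverato (2002) gives
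$$
\pi^*_{I,\boldsymbol\delta}(\Omega)\,d\Omega=2^p\prod_k\psi_{kk}^{\delta_k+\nu_k+1}\exp\Big(-\frac12\sum_{w\ge l}\psi_{wl}^2\Big)\,d\psi.\tag{2.3}
$$
The sum includes the fill-in entries, which are computed from (2.2).

**Lemma 3.** *A vector $\boldsymbol\delta$ is admissible if and only if $\prod_kD_k^{\delta_k/2}$ is integrable over $\{\Omega\in\mathbb P_G:\operatorname{tr}\Omega\le1\}$. Thus $\Delta$ does not depend on $U$. It is convex, is closed under increasing any coordinate, and contains every $\boldsymbol\delta$ with all $\delta_k>-2-\nu_k$.*

*Proof.* By homogeneity, the integral over $\{\operatorname{tr}\Omega\le r\}$ is a fixed power of $r$ times the integral over $\{\operatorname{tr}\Omega\le1\}$. The criterion follows, since $\operatorname{tr}(U\Omega)$ lies between two positive multiples of $\operatorname{tr}\Omega$. Convexity is Hölder's inequality, and monotonicity follows from $D_k\le\operatorname{tr}\Omega$. For the last claim, drop the fill-in terms from (2.3). ∎

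Below, $c$ and $C$ denote positive constants that may depend on the ordered graph, $U$ and $\boldsymbol\delta$. We write $f\asymp g$ for $cg\le f\le Cg$.

## 3 Chi-square bounds for the pivots

In this section we compare the pivots with chi-square variables. We use two facts about log-concave functions. Their marginals are log-concave (Prékopa, 1973), and an even log-concave function is nonincreasing along each ray from the origin.

**Lemma 4.** *Let $H$ be a log-concave function on $\mathbb R^a\times\mathbb R^b$ with $H(x,v)\le Ce^{-c|x|}$ and $H(-x,v)=H(x,v)=H(x,-v)$. For a linear map $\Lambda:\mathbb R^a\to\mathbb R^b$, put*
$$
J(t)=\int H(x,\Lambda x/\sqrt t)\,dx,\qquad t>0.
$$
*Then $J(t)$ is nondecreasing and $t^{-b/2}J(t)$ is nonincreasing.*

*Proof.* The first claim holds because $H(x,\cdot)$ is even and log-concave. For the second, let $r\le b$ be the rank of $\Lambda$. For $x_1\perp\ker\Lambda$ put $H_1(x_1,v)=\int_{\ker\Lambda}H(x_0+x_1,v)\,dx_0$. This is even and log-concave in $x_1$. Rescaling $x_1$ gives
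$$
J(t)=t^{r/2}\int H_1(\sqrt t\,x_1,\Lambda x_1)\,dx_1,
$$
and the last integral is nonincreasing in $t$. ∎

The next lemma applies this to the pivot of $j$ within a subset of the earlier vertices. It is proved in Supplemental Section A.1.

**Lemma 5.** *Let $U=I$, and let $\delta_k\ge0$ and $s_k\ge0$ for all $k$, with $s_j=0$. Give $\Omega$ the law (1.1), conditioned on $D_k>s_k$ for all $k$. Let $j\in S\subseteq[j]$ and $A=S\setminus\{j\}$, and let $n_1$ be the number of neighbours of $j$ outside $S$. Then*
$$
t=\Omega_{jj}-\Omega_{jA}\Omega_{AA}^{-1}\Omega_{Aj}
$$
*satisfies $t\ge D_j$. The ratio of the density of $t$ to the $\chi^2_{\delta_j+n+2}$ density is nondecreasing for $n=n_1$ and nonincreasing for $n=|\partial S|$.*

Two choices of $S$ now give our first main result.

**Theorem 1.** *Let $\Omega$ be generalized $G$-Wishart on any ordered graph, with $U$ diagonal and all $\delta_k\ge0$.*

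*(a) For all $s_1,\dots,s_p\ge0$,*
$$
\prod_{j=1}^pP\big(\chi^2_{\delta_j+\nu_j+2}>s_j\big)\le P\big(U_{jj}D_j>s_j\text{ for all }j\big)\le\prod_{j=1}^pP\big(\chi^2_{\delta_j+\kappa_j+2}>s_j\big).
$$

*(b) The ratio of the density of $U_{jj}D_j$ to the $\chi^2_{\delta_j+\nu_j+2}$ density is nondecreasing and has a finite positive limit at infinity.*

*Proof.* The map $\Omega\mapsto U^{1/2}\Omega U^{1/2}$ preserves $\mathbb P_G$ and multiplies $D_j$ by $U_{jj}$, so we may take $U=I$. Apply Lemma 5 with the given thresholds for $k<j$ and with zero thresholds for $k\ge j$. For $S=[j]$ we have $t=D_j$ and $n_1=\nu_j$. For a tight set $S$ we have $t\ge D_j$ and $|\partial S|=\kappa_j$. A monotone density ratio implies stochastic ordering, so
$$
P\big(\chi^2_{\delta_j+\nu_j+2}>s_j\big)\le P(D_j>s_j\mid D_k>s_k\text{ for }k<j)\le P\big(\chi^2_{\delta_j+\kappa_j+2}>s_j\big).
$$
Multiplying over $j$ proves (a). The ratio in (b) is nondecreasing by Lemma 5 with $S=[j]$ and zero thresholds. Dropping the fill-in terms from (2.3) shows that it is bounded. ∎

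Since $\kappa_j\le\deg j$, the two bounds remain close on a sparse graph however much fill-in there is. Part (b) shows that $\nu_j$ cannot be increased in (a). We show next that $\kappa_j$ cannot be decreased.

## 4 Small pivots and heavy tails

We now allow any positive definite $U$. Let $f_j$ be the density of the image of the measure $\pi^*_{U,\boldsymbol\delta}(\Omega)\,d\Omega$ under $\Omega\mapsto D_j$. This measure need not be finite.

**Theorem 2.** *Consider any ordered graph and any positive definite $U$. Let $\delta_j$ be real, and let $\delta_k>-2$ for $k\ne j$. Then, for all sufficiently small $d>0$,*
$$
f_j(d)\asymp d^{(\delta_j+\kappa_j)/2}\{\log(1/d)\}^{\lambda_j}.
$$

The proof is in Supplemental Section A.2. Its idea is that a small pivot makes the vector $z$ of Lemma 2 nearly a null vector of $\Omega$. Give the vertices of $V_j$ the heights $\log|z_i|$, and give those of $B_j$ the height $\frac12\log d$. The heights must then descend from $0$ at $j$ to $\frac12\log d$. Each unit of descent costs a factor $e^{-|\partial S|}$ in volume, where $S$ is the set of vertices above the current level. The cheapest descents cross tight sets, and the logarithm measures the ways of sharing the descent among a chain of them.

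For a Wishart matrix, the entries of $L$ have Student distributions. On any graph their tails are as follows; the proof is in Supplemental Section A.3.

**Theorem 3.** *Let $\Omega$ be generalized $G$-Wishart with $U$ positive definite and all $\delta_k>-2$. For every $w\in B_j$ and all sufficiently large $s$,*
$$
P(|L_{wj}|>s)\asymp s^{-(\delta_j+\kappa_j+2)}(\log s)^{\lambda_j}.
$$

Thus the free and the fill-in entries of a column have tails of the same order. Theorems 1 and 2 also settle when Bartlett's chi-square law survives exactly. Under the hypotheses of Theorem 1, $D_j$ has a gamma distribution if and only if column $j$ has no fill-in. Indeed, by Lemma 1, the two bounds coincide when there is no fill-in, and otherwise the two tails require different shapes.

## 5 Admissible shape parameters

Theorem 2 gives the exact range of each shape parameter.

**Theorem 4.** *For every ordered graph,*
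$$
\prod_{j=1}^p(-2-\nu_j,\infty)\subseteq\Delta\subseteq\prod_{j=1}^p(-2-\kappa_j,\infty).\tag{5.1}
$$
*If $\delta_k>-2$ for all $k\neq j$, then $\boldsymbol\delta\in\Delta$ if and only if $\delta_j>-2-\kappa_j$. The first inclusion is an equality if and only if the ordering is a perfect elimination ordering. In particular, it is strict for every ordering of a non-decomposable graph.*

*Proof.* The first inclusion is in Lemma 3. Suppose that $\delta_k>-2$ for $k\ne j$. For any $d_0>0$, the integral of (1.1) over $\{D_j\ge d_0\}$ is finite, by comparison with the case where $\delta_j$ is replaced by $\max(\delta_j,0)$. By Theorem 2, the integral over $\{D_j<d_0\}$ is finite exactly when $\delta_j+\kappa_j>-2$. This proves the second assertion.

For any $\boldsymbol\delta\in\Delta$, we may raise all coordinates other than the $j$-th to nonnegative values without leaving $\Delta$. This gives the second inclusion. The statement about equality now follows from Lemma 1. ∎

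The second inclusion can also be strict, because several small pivots can make use of the same cut.

**Lemma 6.** *Suppose that $Q=\{s-r+1,\dots,s\}$ is a clique and that exactly $e$ edges join $[s]$ to its complement. Then every $\boldsymbol\delta\in\Delta$ satisfies*
$$
\sum_{k\in Q}\delta_k>-r(r+1)-e.
$$

*Proof.* Replace the coordinates $\Omega_{QQ}$ by the Schur complement $M$ of $\Omega_{[s-r][s-r]}$ in $\Omega_{[s][s]}$, and replace $\Omega_{kk}$ by $D_k$ for $k\notin Q$. The Jacobian is one, and $M$ ranges over all positive definite matrices because $Q$ is a clique. For $0<\varepsilon\le1$ consider the region where:

- $M$ has all its eigenvalues in $(\varepsilon^2,2\varepsilon^2)$, and $D_k\in[1,2]$ for $k\notin Q$;
- the $e$ entries across the cut lie in $[-\varepsilon,\varepsilon]$, and the remaining off-diagonal coordinates lie in $[-1,1]$.

Apply (2.2) column by column. The first $s-r$ columns of $\Psi$ are $O(1)$, and are $O(\varepsilon)$ in the rows after $s$. The block $\Psi_{QQ}$ is the Cholesky factor of $M$, so it is $O(\varepsilon)$ with diagonal entries at least $\varepsilon$. For $l\in Q$ and $w>s$, the bracket in (2.2) is then $O(\varepsilon)$ by induction on $l$, and so $\psi_{wl}=O(1)$. The later columns are also $O(1)$.

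Hence $\operatorname{tr}\Omega$ is bounded uniformly in $\varepsilon$. The region contributes at least $c\,\varepsilon^{\sum_{k\in Q}\delta_k+r(r+1)+e}$ to $Z(U,\boldsymbol\delta)$. The regions for $\varepsilon=1,\frac12,\frac14,\dots$ are disjoint, so the exponent must be positive. ∎

## 6 Cycles and grids

Khare et al. (2015) showed that cycles and grids with at most three columns are Generalized Bartlett graphs. We now find $\Delta$ exactly for these graphs. Both theorems in this section are proved in Supplemental Section A.4.

### 6.1 The $p$-cycle and other graphs of treewidth two

**Theorem 5.** *If $\tilde\nu_j\le2$ for all $j$, then $\kappa_j=\tilde\nu_j$ for all $j$, and $\Delta=\prod_j(-2-\kappa_j,\infty)$.*

This covers every ordering of a cycle, the $m\times2$ grid ordered by rows, and a suitable ordering of any graph of treewidth two. For the $p$-cycle in its natural order, the admissible vectors are given by
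$$
\delta_1,\dots,\delta_{p-2}>-4,\qquad\delta_{p-1}>-3,\qquad\delta_p>-2.
$$
For $2\le j\le p-2$ the tight sets are the intervals $\{i,\dots,j\}$, so $\nu_j=1$, $\kappa_j=2$ and $\lambda_j=j-1$.

### 6.2 Grids

Order the $m\times3$ grid by rows, with $m\ge2$. The numbers $\kappa_j$ are $(2,3,2)$ in the first row, $(3,3,3)$ in each middle row and $(2,1,0)$ in the last row. All these values follow from Lemma 1, except the one for the last vertex of a middle row. From that vertex, one path goes straight to the next row, one goes through the centre of its own row, and one goes around through the previous row.

**Theorem 6.** *For the $m\times3$ grid ordered by rows, $\boldsymbol\delta\in\Delta$ if and only if*
$$
\delta_j>-2-\kappa_j\quad(1\le j\le3m),\qquad\delta_{3k-1}+\delta_{3k}>-9\quad(2\le k\le m-1).
$$

For $m\ge3$, therefore, $\Delta$ is not a product of intervals. Each of $\delta_{3k-1}$ and $\delta_{3k}$ can approach $-5$, but they cannot do so together.

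Wider grids show how far $\kappa_j$ can be from the number of nonzero entries in a column. In the $m\times n$ grid ordered by rows, let $j$ lie in a middle row and in one of the columns $2,\dots,n-2$. Then $\nu_j=2$, $\kappa_j=4$ and $\tilde\nu_j=n$. For $U=I$ and nonnegative shape parameters, $D_j$ lies stochastically between $\chi^2_{\delta_j+4}$ and $\chi^2_{\delta_j+6}$, whatever the size of the grid.

## 7 Applications

### 7.1 Conditional variances and regression coefficients

The ordinary $G$-Wishart distribution does not depend on the ordering. Given a vertex $v$ and a set $W$ not containing it, we may therefore place $W$ last and $v$ just before it. Let $\nu$ be the number of neighbours of $v$ in $W$, and let $\kappa$ be the largest number of paths from $v$ to $W$ that pairwise share only $v$. Theorems 1–3 then give the following.

**Corollary 1.** *Let $\Omega$ be $G$-Wishart with $\delta>-2$ and $U$ positive definite. Let $\sigma^2$ be the residual variance in the regression of $Y_v$ on $\mathbf Y_W$, and let $a>0$.*

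*(a) $E(\sigma^a)$ is finite if and only if $a<\delta+\kappa+2$. The same condition governs the $a$-th absolute moment of each regression coefficient that is not identically zero.*

*(b) If $U$ is diagonal and $\delta>0$, then $U_{vv}/(\delta+\kappa)\le E(\sigma^2)\le U_{vv}/(\delta+\nu)$.*

Take the common choice $\delta=1$. The marginal variance of $Y_v$ then has an infinite second moment. On a 2-connected graph, its variance given any two other variables has a finite second moment, however distant those variables are.

### 7.2 Normalizing constants and accept-reject sampling

For $\mathbf n=(n_1,\dots,n_p)$ put $\gamma(\boldsymbol\delta,\mathbf n)=\prod_j2^{\delta_j/2}\,\Gamma\{(\delta_j+n_j+2)/2\}$.

**Corollary 2.** *On $[0,\infty)^p$, the function $Z(I,\boldsymbol\delta)/\gamma(\boldsymbol\delta,\boldsymbol\nu)$ is nondecreasing in each $\delta_j$, and $Z(I,\boldsymbol\delta)/\gamma(\boldsymbol\delta,\boldsymbol\kappa)$ is nonincreasing in each $\delta_j$.*

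*Proof.* Increasing $\delta_j$ by $2a$ multiplies $Z$ by $E(D_j^a)$. Apply Theorem 1(a) and the formula $E\{(\chi^2_n)^a\}=2^a\Gamma(n/2+a)/\Gamma(n/2)$. ∎

Khare et al. (2015) extended the accept-reject algorithm of Wang and Carvalho (2010) to (1.1). By (2.3), its acceptance probability for $U=I$ is a constant multiple of the first function in Corollary 2. Raising a shape parameter therefore never lowers this probability.

# Supplemental Document

## A Proofs

### A.1 Proof of Lemma 5

For a positive definite matrix $Y$, put
$$
F(Y)=e^{-\operatorname{tr}Y/2}\prod_kD_k(Y)^{\delta_k/2}\,\mathbf 1\{D_k(Y)>s_k\},
$$
and let $F$ vanish on all other symmetric matrices. By (2.1), $F$ is log-concave. It is invariant under conjugation by diagonal matrices of signs. It decays exponentially in the entries of $Y$, since these are bounded by $\operatorname{tr}Y$. The density of $\Omega$ is proportional to $F(\Omega)$.

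Hold $\Omega_{AA}$ and $\Omega_{Aj}$ fixed, so that $t$ is a translate of $\Omega_{jj}$. Let $R$ be the complement of $S$. Define $z$ by $z_j=1$, $z_A=-\Omega_{AA}^{-1}\Omega_{Aj}$ and $z_R=0$. Let $M$ be the identity matrix with its $j$-th column replaced by $z/\sqrt t$. In the blocks $A,\{j\},R$,
$$
Y:=M^T\Omega M=\begin{pmatrix}\Omega_{AA}&0&X\\0&1&v^T\\X^T&v&\Omega_{RR}\end{pmatrix},\qquad X=\Omega_{AR},\quad v=\frac{\Omega_{Rj}+X^Tz_A}{\sqrt t}.
$$
Since $S\subseteq[j]$, the matrix $M$ is upper triangular in the original ordering. Hence $D_k(\Omega)=D_k(Y)$ for $k\ne j$, and $D_j(\Omega)=tD_j(Y)\le t$. Also, $\operatorname{tr}\Omega-\operatorname{tr}Y-t$ depends only on the fixed entries. As $s_j=0$, we obtain
$$
F(\Omega)\propto t^{\delta_j/2}e^{-t/2}F(Y),
$$
with a factor that depends only on the fixed entries.

The vector $v$ vanishes outside $\partial S$. Let $v_1$ collect its coordinates at the $n_1$ neighbours of $j$, and let $v_2$ collect those at the other $|\partial S|-n_1$ vertices of $\partial S$. We use $v_1$ as a variable of integration in place of the free entries of $\Omega_{Rj}$, which contributes the factor $t^{n_1/2}$. If $x$ lists the free entries of $X$, then $v_2=\Lambda x/\sqrt t$ for a linear map $\Lambda$ determined by $z_A$.

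Now treat $x$ and $v_2$ as separate arguments. Let $H(x,v_2)$ be the integral of $F(Y)$ over $v_1$ and the free entries of $\Omega_{RR}$, including its diagonal. Since $Y$ is affine in all these variables, $H$ is log-concave. Changing the signs of the rows and columns in $A$ shows that $H$ is even in $x$. Changing the sign of row and column $j$ shows that it is even in $v_2$.

The density of $t$ is thus a mixture, over the fixed entries, of functions $t^{(\delta_j+n_1)/2}e^{-t/2}J(t)$. Here $J$ is as in Lemma 4, with $b=|\partial S|-n_1$. Both monotonicity properties are preserved by mixing. ∎

### A.2 Proof of Theorem 2

Write $A=V_j\setminus\{j\}$, $\kappa=\kappa_j$, $\lambda=\lambda_j$ and $T=\frac12\log(1/d)$. Assume that $T\ge1$.

**Step 1: coordinates.** Let $\omega$ list the free off-diagonal entries of $\Omega$. We start from the coordinates $\omega$, $(\Omega_{ii})_{i\in A}$ and $(D_k)_{k\notin A}$. They are constrained only by $\Omega_{AA}\succ0$ and $D_k>0$.

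Let $z$ be as in Lemma 2. For $i\in A$, the rational function $z_i$ is not identically zero. Indeed, since $V_j$ is connected, it is positive when $I-\Omega$ is a small positive multiple of the adjacency matrix. So almost everywhere $z_i\ne0$ and
$$
\Omega_{ii}=-z_i^{-1}\sum_{k\sim i}\Omega_{ik}z_k\qquad(i\in A).
$$
For fixed $\omega$, the vectors $(\Omega_{ii})_{i\in A}$ and $z_A$ therefore determine each other. Differentiating $(\Omega z)_A=0$ gives $z_i\,d\Omega_{ii}=-(\Omega_{AA}\,dz_A)_i$. With $h_i=\log|z_i|$, it follows that $\prod_{i\in A}d\Omega_{ii}=|\Omega_{AA}|\,dh_A$ for each choice of the signs of $z_A$. Lemma 2 now gives
$$
f_j(d)=d^{\delta_j/2}\sum_{\text{signs}}\int_{\Omega_{AA}\succ0}\prod_{k\in A}D_k^{(\delta_k+2)/2}\,e^{-\operatorname{tr}(U\Omega)/2}\,d\omega\prod_{k\notin V_j}\big(D_k^{\delta_k/2}dD_k\big)\,dh_A.\tag{A.1}
$$

Call $h_i$ the *height* of $i$. Thus $h_j=0$, and we set $h_w=-T$ for $w\in B_j$. Outside a null set, the heights in $V_j$ differ from each other and from $-T$. For $i\in V_j\cup B_j$ define
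$$
\ell_i=e^{-h_i}\sum_{k\in V_j,\ k\sim i}\Omega_{ik}z_k.\tag{A.2}
$$
For fixed $z$ these are linear forms in $\omega$. By Lemma 2,
$$
\ell_i=-\operatorname{sign}(z_i)\,\Omega_{ii}\ \ (i\in A),\qquad\ell_j=d-\Omega_{jj},\qquad\ell_w=\psi_{wj}\ \ (w\in B_j).\tag{A.3}
$$

Call $i\in V_j\cup B_j$ *active* if it has a higher neighbour in $V_j$, and let $i^*$ be its highest neighbour in $V_j$. The edges $ii^*$ are distinct, because $i$ is the lower end of each. For every active $i$, replace the variable $\Omega_{ii^*}$ by $\ell_i$, and let $\omega'$ list the remaining entries of $\omega$.

The form $\ell_i$ involves another replaced variable $\Omega_{kk^*}$ only if $k^*=i$, and then $h_k<h_i$. The substitution is therefore triangular, and
$$
d\omega=e^{-\Phi}\,d\omega'\prod_{i\text{ active}}d\ell_i,\qquad\Phi=\sum_{i\text{ active}}(h_{i^*}-h_i)=\int_{\mathbb R}n(\tau)\,d\tau.\tag{A.4}
$$
Here $n(\tau)$ counts the vertices of height at most $\tau$ that have a neighbour in $S(\tau)=\{i\in V_j:h_i>\tau\}$. For $-T<\tau<0$ we have $j\in S(\tau)$ and $n(\tau)=|\partial S(\tau)|\ge\kappa$. Since $V_j$ is connected, we also have $n(\tau)\ge1$ whenever $\emptyset\ne S(\tau)\ne V_j$.

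**Step 2: upper bound.** Sort the numbers $(h_i)_{i\in A}$, $0$ and $-T$, and call the intervals between consecutive numbers *gaps*. The set $S(\tau)$ is constant on each gap.

We first show that disconnected level sets make $|\Omega_{AA}|$ small. Suppose that $S(\tau)$ is disconnected on a gap of length $g$ inside $(-T,0)$. Let $S'\subseteq A$ be a component not containing $j$, and let $x$ agree with $z$ on $S'$ and vanish elsewhere. Since $(\Omega z)_i=0$ on $S'$,
$$
x^T\Omega x=-\sum_{i\in S'}\ \sum_{k\in V_j\setminus S(\tau)}z_i\Omega_{ik}z_k\le p\,e^{-g}(\operatorname{tr}\Omega)\,|x|^2.
$$
This bounds the smallest eigenvalue of $\Omega_{AA}$. Let $\rho$ be the total length of such gaps. There are at most $p$ of them, so
$$
|\Omega_{AA}|\le p\,(\operatorname{tr}\Omega)^{|A|}e^{-\rho/p}.
$$
Choose $\eta\in(0,1]$ with $\eta\le(\delta_k+2)/2$ for all $k\in A$. Using $D_k\le\operatorname{tr}\Omega$, we get
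$$
\prod_{k\in A}D_k^{(\delta_k+2)/2}\,e^{-\operatorname{tr}(U\Omega)/2}\le Ce^{-\eta\rho/p}e^{-c\operatorname{tr}\Omega}.
$$
Each $D_k$, each entry of $\omega'$ and, by (A.3), each $\ell_i$ is at most $1+\operatorname{tr}\Omega$ in modulus. We can therefore bound $e^{-c\operatorname{tr}\Omega}$ by a product of decaying exponentials in these variables and integrate them out. By (A.4) and $\delta_k>-2$,
$$
f_j(d)\le Cd^{\delta_j/2}\int_{\mathbb R^A}e^{-\Phi-\eta\rho/p}\,dh_A.\tag{A.5}
$$

Call a gap *good* if it lies in $(-T,0)$ and its set $S(\tau)$ is tight, and *bad* otherwise. On a bad gap inside $(-T,0)$, either $n(\tau)\ge\kappa+1$ or $S(\tau)$ is disconnected. On a gap outside $(-T,0)$, the set $S(\tau)$ is a nonempty proper subset of $V_j$, so $n(\tau)\ge1$. Consequently
$$
\Phi+\eta\rho/p\ge\kappa T+(\eta/p)\times(\text{total length of the bad gaps}).
$$

Split the integral (A.5) according to the sorted order, of which there are finitely many. The order determines which gaps are good. Their sets form a strictly nested chain, so at most $\lambda+1$ gaps are good. The lengths of all the gaps except one inside $(-T,0)$ serve as coordinates, with Jacobian one. Omit a good gap if there is one.

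Each remaining good gap contributes at most $T$ to the integral, and each remaining bad gap at most $p/\eta$. Hence $f_j(d)\le Cd^{\delta_j/2}e^{-\kappa T}T^\lambda$. This is the required bound, since $e^{-\kappa T}=d^{\kappa/2}$.

**Step 3: lower bound.** Take a chain of $\lambda+1$ tight sets. They are connected, so we can list $V_j$ as $i_0=j,i_1,\dots,i_q$ in such a way that every $I_a=\{i_0,\dots,i_a\}$ is connected and the chain occurs among the $I_a$.

Take $z_A$ positive, with heights decreasing along the list. Let $g_a=h_{i_a}-h_{i_{a+1}}$ for $a<q$ and $g_q=h_{i_q}+T$, so that $\sum_ag_a=T$. Restrict these lengths as follows.

- If $I_a$ is not in the chain, require $g_a\in[\log(5p),\log(5p)+1]$.
- For $\lambda$ of the sets in the chain, require $g_a\in[T/(4p),T/(2p)]$.

The last length is determined by the sum. For large $T$, all the lengths are at least $\log(5p)$. The permitted vectors $h_A$ have volume $\{T/(4p)\}^\lambda$, and they satisfy
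$$
\Phi=\sum_ag_a|\partial I_a|\le\kappa T+C.
$$

The active vertices are exactly those of $A\cup B_j$. Put $\theta=1/(2p)$. Restrict the entries of $\omega'$ to $[-\theta,\theta]$, and require
$$
\ell_i\in[-2,-1]\ \ (i\in A),\qquad\ell_w\in[1,2]\ \ (w\in B_j),\qquad D_k\in[1,2]\ \ (k\notin V_j).
$$
In (A.2), both $e^{h_i}$ and every $z_k$ with $k\ne i^*$ are at most $z_{i^*}/(5p)$. Solving for $\Omega_{ii^*}$ in order of increasing height therefore gives, by induction,
$$
|\Omega_{ii^*}|\le\frac{2+p\theta}{5p}=\theta.
$$

So all off-diagonal entries are at most $\theta$ in modulus, and $\Omega_{ii}\in[1,2]$ for $i\in A$. Hence $\Omega_{AA}\succeq\frac12I$, and every pivot other than $D_j$ lies in $[\frac12,2]$. Column $j$ of $\Psi$ is bounded by (A.3) and Lemma 2. The other columns are bounded by induction from (2.2). Thus $\operatorname{tr}\Omega\le C$.

The integrand of (A.1) is therefore bounded below on this region. By (A.4), the region contributes at least $c\,d^{\delta_j/2}e^{-\kappa T}T^\lambda$. ∎

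### A.3 Proof of Theorem 3

Put $\alpha=\delta_j+\kappa_j+2$. On the region of Step 3 above, $L_{wj}=\psi_{wj}/\sqrt d\ge d^{-1/2}$. Integrating the contribution of that region over $d<s^{-2}$ gives the lower bound.

For the upper bound, fix $r>\alpha$ and a small $d_0>0$. Since $L_{wj}^2\le\operatorname{tr}\Omega/D_j$,
$$
P(|L_{wj}|>s)\le P(D_j\le s^{-2})+s^{-r}E\big[(\operatorname{tr}\Omega)^{r/2}D_j^{-r/2};\ D_j>s^{-2}\big].
$$
The first term has the required order by Theorem 2. For the second, use $(\operatorname{tr}\Omega)^{r/2}\pi^*_{U,\boldsymbol\delta}\le C\pi^*_{U/2,\boldsymbol\delta}$ and apply Theorem 2 with $U/2$. For large $s$, this bounds the term by
$$
Cs^{-r}\Big\{1+(\log s)^{\lambda_j}\int_{s^{-2}}^{d_0}x^{(\alpha-r)/2-1}\,dx\Big\}\le Cs^{-\alpha}(\log s)^{\lambda_j}.\qquad∎
$$

### A.4 Proofs of Theorems 5 and 6

Fix the diagonal entries $\psi_{kk}\in(0,1]$, and let the free off-diagonal entries of $\Psi$ be independent standard normal variables. Let $W_{\rm all}$ be the product of $e^{-\psi_{wl}^2/2}$ over all fill-in positions. By Lemma 3 and (2.3), $\boldsymbol\delta$ is admissible provided that
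$$
\int_{(0,1]^p}E(W_{\rm all})\prod_k\psi_{kk}^{\delta_k+\nu_k+1}\,d\psi_{kk}<\infty.\tag{A.6}
$$

Let $x$ be a random variable, $W\in[0,1]$ a random weight, and $P\in(0,1]$ a function of the diagonal entries. Say that $(x,W)$ has *level* $P$ if, for every $\beta\in(0,1)$,
$$
E[W;x\in I]\le C\{P\min(|I|,1)\}^\beta\quad\text{for all intervals }I\subseteq\mathbb R.
$$
Here $C$ may depend on $\beta$ but not on the diagonal entries. A standard normal variable with weight one has level one. We use two rules.

**(R1)** *If independent pairs $(x,W)$ and $(x',W')$ have levels $P$ and $P'$, then $(x+x',WW')$ and $(xx',WW')$ have level $PP'$.*

For the sum, condition on $(x,W)$. For the product, a dyadic decomposition near zero, using an exponent between $\beta$ and $1$, gives $E(W|x|^{-\beta})\le CP^\beta$. Conditioning then gives
$$
E[WW';xx'\in I]\le C(P'|I|)^\beta E(W|x|^{-\beta})\le C(PP'|I|)^\beta.
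$$
For long intervals use $E(WW')\le C(PP')^\beta$.

**(R2)** *If $E[W;x\in I]\le C(P|I|)^\beta$ for every $\beta\in(0,1)$ and all $|I|\le1$, then $(x,We^{-x^2/2})$ has level $P$. In particular, if $(x,W)$ has level $P$ and $0<r\le1$, then $(-x/r,\,We^{-x^2/(2r^2)})$ has level $rP$.*

Only the total mass needs a bound. It is obtained by summing over unit intervals and using the Gaussian factor.

**Proof of Theorem 5.** For a fill-in position $(w,l)$, equation (2.2) and Lemma 2 give
$$
\psi_{wl}=-\frac1{\psi_{ll}}\sum_{k:\,B_k=\{l,w\}}\psi_{wk}\psi_{lk}.
$$
The sum is not empty. Indeed, $w$ has a neighbour in some component of $V_l\setminus\{l\}$. If $k$ is the last vertex of that component, then the component is $V_k$, and $l,w\in B_k$.

Call the positions in the sum the children of $(w,l)$. A position in column $k$ has at most one parent, since $B_k$ determines it. The positions therefore form a forest whose leaves are the free positions, and disjoint subtrees involve independent variables.

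Give each entry the weight $\prod e^{-\psi_{wl}^2/2}$, taken over the fill-in positions $(w,l)$ in its subtree. By induction with (R1) and (R2), its level is $\prod\psi_{ll}$, taken over the same positions. Multiplying over the roots yields
$$
E(W_{\rm all})\le C\prod_k\psi_{kk}^{\beta(\tilde\nu_k-\nu_k)}.
$$
Taking $\beta$ close to one shows that (A.6) holds whenever all $\delta_k>-2-\tilde\nu_k$. Since $\kappa_k\le\tilde\nu_k$, comparison with (5.1) proves both claims. ∎

**Proof of Theorem 6.** Necessity follows from Theorem 4 and from Lemma 6 with $s=3k$, $r=2$ and $e=3$.

For sufficiency, put $x_k=\psi_{3k,3k-2}$, so that $x_1=0$. Let $W_k$ be the product of $e^{-\psi_{wl}^2/2}$ over the fill-in positions with $l\le3k-2$. Then $W_1=1$ and $W_m=W_{\rm all}$.

Fix a row $k\le m-1$. Write $i=3k-2$ and $r_a=\psi_{i+a,i+a}$. The free off-diagonal entries in columns $i,i+1,i+2$ are
$$
\xi_1=\psi_{i+1,i},\quad\xi_2=\psi_{i+3,i},\quad\xi_3=\psi_{i+2,i+1},\quad\xi_4=\psi_{i+4,i+1},\quad\xi_5=\psi_{i+5,i+2}.
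$$
They are independent of $(x_k,W_k)$. The next four fill-in entries are $u=\psi_{i+3,i+1}$, $v=\psi_{i+4,i+2}$, $y=\psi_{i+3,i+2}$ and $x_{k+1}$. By (2.2),
$$
u=-\frac{\xi_1\xi_2}{r_1},\qquad v=-\frac{\xi_3\xi_4}{r_2},\qquad y=-\frac{\xi_2x_k+\xi_3u}{r_2},\qquad x_{k+1}=-\frac{\xi_5y}{r_3}.
$$

Put $P_1=1$, and for $k\ge2$ suppose inductively that $(x_k,W_k)$ has level $P_k$. We bound $\mu(I)=E[W_ke^{-(u^2+v^2)/2};y\in I]$ in two ways.

First, given all the other variables, the event $y\in I$ confines $\xi_1$ to an interval of length $r_1r_2|I|/|\xi_2\xi_3|$. Its conditional probability is at most the $\beta$-th power of this length. Since $E(W_k)\le CP_k^\beta$,
$$
\mu(I)\le C(P_kr_1r_2|I|)^\beta.
$$

Second, let $k\ge2$. Averaging $e^{-v^2/2}$ over $\xi_4$ gives $(1+\xi_3^2/r_2^2)^{-1/2}\le(r_2/|\xi_3|)^\beta$. Given $\xi_1,\xi_2,\xi_3$, the event $y\in I$ confines $x_k$ to an interval of length $r_2|I|/|\xi_2|$. Hence
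$$
\mu(I)\le C(P_kr_2^2|I|)^\beta.
$$

Apply (R2) to $y$, then (R1) to $\xi_5y$, and then (R2) again. The pair $(x_{k+1},W_{k+1})$ has level
$$
P_{k+1}=\begin{cases}r_1r_2r_3,&k=1,\\P_k\min(r_1,r_2)\,r_2r_3,&k\ge2.\end{cases}
$$
In particular $E(W_{\rm all})\le CP_m^\beta$.

It remains to check (A.6). The numbers $\nu_j$ are $(2,2,1)$ in each row except the last, where they are $(1,1,0)$. In a middle row, the hypotheses allow us to choose $\theta_k\in[0,1]$ with
$$
\delta_{3k-1}+4+\theta_k>0,\qquad\delta_{3k}+5-\theta_k>0.
$$
Bound $\min(r_1,r_2)$ by $r_1^{\theta_k}r_2^{1-\theta_k}$. The resulting bound for (A.6) is a product of one-dimensional integrals. For $\beta$ close to one, the integrals for the vertices $3k-1$ and $3k$ of a middle row converge by the choice of $\theta_k$. For every other vertex $j$, the power of $\psi_{jj}$ in $P_m$ is $\kappa_j-\nu_j$, and the integral converges because $\delta_j>-2-\kappa_j$. ∎
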